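# The Price of Independent Errors: A Gaussian Equivalence for Error-Bounded Lossy Compression, with Sharp Rates for Smooth Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scientific data are often stored with lossy compressors that guarantee a pointwise error bound, and are then analyzed as if the errors were independent and identically distributed. We study what it costs to make this assumption exactly true for every input, when the encoder and decoder share a random seed and the cost is the expected code length. On any class of arrays of $N$ values, i.i.d. errors bounded by $(1\pm\delta)\pi\sigma$ can be exchanged, input by input, with Gaussian errors of standard deviation $\sigma$. The exchange adds a logarithmic term and the length of an ordinary compressor with tolerance of order $\sigma/\log^*N$, and the iterated logarithm is necessary. For errors that are only independent, $\pi$ is replaced by $1$. On oversampled Sobolev fields of smoothness $s>d/2$ the added terms are negligible, and we obtain the exact asymptotic cost of white, independent, and i.i.d. errors. On these fields the optimal i.i.d. law tends to a squared cosine, and the uniform errors of dithering cost polynomially more. We also construct a compressor that comes within a factor $1+\delta$ of the i.i.d. optimum using $O_\delta(N\log N)$ expected real operations.

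## 1. Introduction

Simulations and instruments produce more floating-point data than can be stored or moved, and lossless methods recover little of the space. The usual remedy is an error-bounded lossy compressor, such as ZFP [17] or SZ [5], which reconstructs every value to within a tolerance $\varepsilon$.

A tolerance does not say how the errors will affect a mean, a spectrum, or a hypothesis test. For these purposes one would like the errors to be centered, i.i.d., and independent of the data. Lindstrom [18] measured how far practical compressors are from this ideal. Fox and Lindstrom [8] derived the bias of ZFP and showed how to remove its leading term, assuming uniformly random trailing bits. They note that their hypotheses tend to fail on smooth blocks, and they suggest that a transform with orthogonal rows would give i.i.d. errors. Such a transform can equalize the marginal distributions. However, by the Darmois–Skitovich theorem, two linear combinations of independent variables that share a non-Gaussian term are never independent. Bounded i.i.d. errors therefore need a different design, and one would like to know how many bits any such design must use.

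Prescribed error laws can be produced with a shared seed. Subtractive dither gives i.i.d. uniform errors; Zamir and Feder [25] studied its rate and observed that it generally increases with oversampling. Hegazy and Li [11] obtain other laws from layered scalar quantizers. Li and El Gamal [16] show that any fixed channel can be simulated at nearly its mutual information, although general methods take exponential time; see Flamich and Gündüz [7] for a recent survey. These results take the error law as given. Dagan and Kur [4] showed that bounded i.i.d. noise with rapidly decaying edges can replace Gaussian noise in differential privacy, up to constants. The squared cosine is known to minimize Fisher information on an interval [1, 12], and Farokhi and Sandberg [6] used it as privacy noise. Prelov and van der Meulen [20] showed that Fisher information governs the mutual information of weak signals in a fixed regular noise. Krzakala, Xu, and Zdeborová [15] proved a related universality result for low-rank matrices.

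In this paper we optimize over all compressors and all bounded error laws, on an arbitrary class of inputs. Theorem 4.1 says that a tolerance $\varepsilon$ is worth Gaussian noise of standard deviation $\varepsilon/\pi$ when the errors must be i.i.d., and $\varepsilon$ when they need only be independent. The comparison holds in both directions and on each input. It loses a factor $1\pm\delta$ in the tolerance, a logarithmic term, and the length of an ordinary compressor run at a smaller tolerance.

The last loss is negligible for oversampled smooth data. Consider $N$ samples of a $d$-dimensional field in the unit Sobolev ball of order $s>d/2$. Let $\varepsilon\le1$, $H=\varepsilon^{-d/s}$, and $\gamma=d/(2s+d)$, and let the oversampling ratio $\Omega=N/H$ tend to infinity. With an explicit constant $A$, the optimal worst-case expected lengths are as follows.

| Requirement in addition to tolerance $\varepsilon$ | Length in nats |
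|---|---|
| none | $O(H)$ |
| white errors, or independent errors | $(A+o(1))\,H\Omega^{\gamma}$ |
| i.i.d. errors | $(\pi^{2\gamma}A+o(1))\,H\Omega^{\gamma}$ |
| i.i.d. errors uniform on $[-\varepsilon,\varepsilon]$ | $\asymp H\Omega^{d/(s+d)}$ |

The two exponents have counterparts in nonparametric regression with regular and nonregular noise [24, 19].

Section 2 gives the definitions and two general lemmas. Section 3 estimates the information carried by one reconstructed value, and Section 4 combines these estimates into the main theorem. Section 5 treats smooth fields, Section 6 constructs the fast compressor, and Section 7 compares error distributions. Section 8 concludes.

## 2. Preliminaries: Definitions, Notation, and Lemmas

Information is measured in nats. Positive constants $c,C$ may change from line to line.

| Symbol | Description | Location |
|---|---|---|
| $K$, $x$, $Y$ | input class, input, reconstruction | §2 |
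| $\ell(x)$ | expected length on input $x$ | §2 |
| $g$, $a$, $\ell_0$ | output, tolerance, and length of the pilot | §2 |
| $\Phi(t)$ | $t+2\ln(1+t)+4$ | §2 |
| $\log^*M$ | number of applications of $\ln$ that bring $M$ to at most $1$ | §3 |
| $K_s$, $G(\sigma)$ | Sobolev ball and its Gaussian cost | §5 |

**Definition 2.1.** A *compressor* on a Borel set $K\subset\mathbb R^N$ is a measurable encoder and decoder that share a random seed independent of the input. For each seed the messages form a prefix-free set. On input $x$ the decoder outputs $Y\in\mathbb R^N$, and the *error* is $Y-x$. The *length* $\ell(x)$ is $\ln2$ times the expected number of bits, and is assumed finite. The compressor has *tolerance* $\varepsilon$ if $\|Y-x\|_\infty\le\varepsilon$ almost surely for every $x\in K$. A *pilot* is a deterministic compressor. We denote its output by $g=g(x)$, its tolerance by $a$, and its length by $\ell_0$.

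**Definition 2.2.** A compressor is

- *white* if, on every input, the error has mean zero and covariance $vI$, where $v$ does not depend on the input;
- *independent* if it is white and, on every input, the coordinates of the error are independent;
- *i.i.d.* if the error has law $P^{\otimes N}$ on every input, for a single centered law $P$;
- *$\sigma$-Gaussian* if it is i.i.d. with $P=\mathcal N(0,\sigma^2)$.

For a random input $X$, conditioning on the seed and applying Kraft's inequality gives

$$I(X;Y)\le \mathbb E\,\ell(X). \tag{2.1}$$

In the other direction we use the Poisson functional representation [16, proof of Theorem 1]. Suppose the seed contains i.i.d. samples from a law $Q$. For any $P\ll Q$, the encoder can select an index $\iota$ such that the selected sample has law $P$ and $\mathbb E\ln\iota\le D(P\|Q)+e^{-1}+\ln2$. (In [16], $Q$ is an output marginal, but the proof uses only $P\ll Q$.) The Elias code writes $\iota$ in at most $\log_2\iota+2\log_2(1+\log_2\iota)+1$ bits. By Jensen's inequality, any Markov kernel $(P_x)$ with finite divergences from $Q$ is therefore realized by a compressor with

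$$\ell(x)\le\Phi\big(D(P_x\|Q)\big). \tag{2.2}$$

The following lemma is the redundancy–capacity theorem [9] with input-dependent costs. It turns inequalities for mutual information into bounds on each input.

**Lemma 2.3.** *Let $(P_x)_{x\in K}$ be a Markov kernel into $\mathbb R^N$, and let $L:K\to[0,\infty)$. Suppose that $I(X;Y)\le\mathbb E L(X)$ whenever $X$ is finitely supported in $K$ and $Y\sim P_X$. Then some compressor has reconstruction law $P_x$ and length at most $\Phi(L(x))$ for every $x\in K$.*

*Proof.* Fix a finite set $S\subset K$. Let $\mu$ maximize the continuous function $F(\mu)=I_\mu(X;Y)-\mathbb E_\mu L$ over laws on $S$. For $x\in S$ put $\mu_t=(1-t)\mu+t\delta_x$, and let $Q_t$ be the corresponding output law. Since $\sum_{x'}\mu(x')D(P_{x'}\|Q_t)\ge I_\mu(X;Y)$,

$$F(\mu)\ge F(\mu_t)\ge(1-t)F(\mu)+t\big(D(P_x\|Q_t)-L(x)\big).$$

Hence $D(P_x\|Q_t)-L(x)\le F(\mu)\le0$ for $t>0$. Lower semicontinuity gives $D(P_x\|Q_0)\le L(x)$ for all $x\in S$.

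The laws on the one-point compactification of $\mathbb R^N$ form a weakly compact set. Its closed subsets $\{Q:D(P_x\|Q)\le L(x)\}$, $x\in K$, have the finite intersection property, so they contain a common $Q$. Conditioning $Q$ on $\mathbb R^N$ does not increase the divergences. Now apply (2.2). ∎

Next we reduce the comparison of arrays to the comparison of single values. The proof is the usual argument that the "more capable" ordering of Körner and Marton [13] is preserved under products.

**Lemma 2.4.** *Let $Y,Y'\in\mathbb R^N$ be generated from $x\in K$ so that all $2N$ coordinates are independent given $x$. Let $\eta\ge0$, and suppose that*

$$I(X;Y_i)\le I(X;Y_i')+\eta \tag{2.3}$$

*for every $i$ and every finitely supported $X$ on whose support the pilot $g$ is constant. Then every finitely supported $X$ satisfies*

$$I(X;Y)\le I(X;Y')+\mathbb E\,\ell_0(X)+N\eta .$$

*Proof.* Replace the coordinates of $Y'$ by those of $Y$ one at a time. At step $i$, let $W$ denote the other $N-1$ coordinates. The information about $X$ given $g$ changes by

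$$I(X;Y_i\mid W,g)-I(X;Y_i'\mid W,g).$$

Conditioning on $(W,g)$ changes the law of $X$ but not the two channels, so this is at most $\eta$. Thus $I(X;Y\mid g)\le I(X;Y'\mid g)+N\eta$. Since $g$ is a function of $X$, we have $I(X;Y'\mid g)\le I(X;Y')$. Finally, $I(X;Y)\le I(X;g)+I(X;Y\mid g)$, and (2.1) bounds $I(X;g)$. ∎

## 3. Understanding the Cost of a Single Value

Throughout this section, $X$ is finitely supported and $T\in[-a,a]$ is a function of $X$. In the application, $T=X_i-g_i$ and $V=Y_i-g_i$. The estimates must hold uniformly over the law of $T$, including laws that put almost all their mass on one point.

### 3.1. Lower bounds

For $\psi\in C^2(\mathbb R)$ and a random variable $Z\in[-1,1]$, define

$$J_\psi(Z)=\mathbb E\big[2\psi'(Z)-\psi(Z)^2\big].$$

For $0<\alpha<\pi/2$, let $\psi_\alpha\in C^2(\mathbb R)$ equal $2\alpha\tan(\alpha z)$ on $[-1,1]$. On that interval $2\psi_\alpha'-\psi_\alpha^2=4\alpha^2$, so

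$$J_{\psi_\alpha}(Z)=4\alpha^2\quad\text{for every law of }Z\text{ on }[-1,1]. \tag{3.1}$$

**Lemma 3.1.**

*(i) If $V-T\sim\mathcal N(0,\sigma^2)$ is independent of $X$, then*
$$\frac{\operatorname{Var}T}{2(\sigma^2+a^2)}\le I(X;V)\le\frac{\operatorname{Var}T}{2\sigma^2}.$$

*(ii) If $\mathbb E[V\mid X]=T$ and $|V-T|\le\varepsilon$, then*
$$I(X;V)\ge\frac{\operatorname{Var}T}{2(\varepsilon+a)^2}.$$

*(iii) If $a\le1$ and $V=T+Z$, with $Z\in[-1,1]$ independent of $X$, then*
$$I(X;V)\ge\tfrac12\big(J_\psi(Z)-C_\psi a\big)\operatorname{Var}T,$$
*where $C_\psi$ depends only on $\psi$.*

*Proof.* The upper bound in (i) is the capacity of the Gaussian channel. For the lower bounds, let $S$ be a function of $V$ and put $\Psi(u)=\ln\mathbb E e^{u(S-\mathbb ES)}$. Apply the Donsker–Varadhan inequality for each value of $X$, with test function $\kappa(T-\mathbb ET)(S-\mathbb ES)$. Averaging gives

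$$I(X;V)\ge\kappa\operatorname{Cov}(T,S)-\mathbb E\,\Psi\big(\kappa(T-\mathbb ET)\big).$$

In (i) and (ii), take $S=V$, so that $\operatorname{Cov}(T,S)=\operatorname{Var}T$. Hoeffding's lemma gives $\Psi(u)\le vu^2/2$, with $v=\sigma^2+a^2$ and $v=(\varepsilon+a)^2$ respectively. Take $\kappa=1/v$.

In (iii), take $S=\psi(V)$ and $\kappa=1$. The derivative of $t\mapsto\mathbb E\psi(t+Z)$ on $[-a,a]$ is at least $\mathbb E\psi'(Z)-Ca$. Therefore $\operatorname{Cov}(T,S)\ge(\mathbb E\psi'(Z)-Ca)\operatorname{Var}T$. Since $S$ is bounded, for $|u|\le2a$ we have

$$\Psi(u)\le\tfrac12u^2(1+Ca)\operatorname{Var}S\le\tfrac12u^2\big(\mathbb E\psi(Z)^2+Ca\big).$$

Combining these bounds proves (iii). ∎

### 3.2. Independent errors

For a finitely supported $F\ge0$, write $\operatorname{Ent}F=\mathbb E[F\ln F]-\mathbb EF\ln\mathbb EF$. If $V$ has conditional density $f_T$ with respect to a measure $\nu$, then $I(X;V)=\int\operatorname{Ent}f_T(y)\,d\nu(y)$. We use a standard comparison of relative entropy with Hellinger distance; compare [24].

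**Lemma 3.2.** *We have $\operatorname{Ent}F\le\max F$. If $\min F>0$, then also*

$$\operatorname{Ent}F\le\Big(2+\ln\frac{\max F}{\min F}\Big)\operatorname{Var}\sqrt F .$$

*Proof.* For every $c>0$, $\operatorname{Ent}F\le\mathbb E[F\ln(F/c)-F+c]$. The choice $c=\max F$ gives the first bound. The function $2u^2\ln u-u^2+1$ and its derivative vanish at $u=1$, and its second derivative is $4+4\ln u$. It is therefore at most $(2+2\ln_+u)(u-1)^2$. Apply this with $u=\sqrt{F/c}$ and $c=(\mathbb E\sqrt F)^2\ge\min F$. ∎

**Lemma 3.3.** *Fix $0<v<1$. For sufficiently small $a$, there is a channel from $t\in[-a,a]$ to $V\in\{-1,0,1\}$ with mean $t$ and variance $v$ such that*

$$I(X;V)\le\Big(\frac1{2v}+C_va\Big)\operatorname{Var}T .$$

*Proof.* Put $f_t(\pm1)=(v+t^2\pm t)/2$ and $f_t(0)=1-v-t^2$. The mean and variance are as stated, and each probability varies by a factor $1+O(a)$ over $[-a,a]$. Moreover, $(\partial_t\sqrt{f_t(\pm1)})^2=1/(8v)+O(a)$ and $(\partial_t\sqrt{f_t(0)})^2=O(a^2)$. Apply Lemma 3.2, using that an $L$-Lipschitz function of $T$ has variance at most $L^2\operatorname{Var}T$. ∎

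### 3.3. Identically distributed errors

Equation (3.1) suggests the density $\cos^2(\pi z/2)$, whose Fisher information is $\pi^2$. However, no bounded noise satisfies $I\le C\operatorname{Var}T$ for all $T$. If $T=a$ with small probability $q$ and $T=0$ otherwise, an output beyond the edge of the support identifies $T$, and $I$ has order $q\ln(1/q)$. We control this effect by attaching edges that decay like a tower of exponentials.

**Lemma 3.4.** *Let $0<a\le1/10$ and $M\ge2$. There is an even density, depending only on $a$ and $M$ and supported in $|z|\le1+7a\log^*M$, such that independent noise $Z$ with this density satisfies*

$$I(X;T+Z)\le\Big(\frac{\pi^2}2+Ca\ln\frac1a\Big)\operatorname{Var}T+\frac1M .$$

*The constant $C$ is absolute.*

*Proof.* Let $b_0=1$, $b_1=2$, and $b_{j+2}=e^{b_j}$. This sequence increases, $\sum_j1/b_j<\infty$, and $b_r\ge M$ for $r=2\log^*M$. Put

$$z_j=1-a+2aj,\qquad h=\cos(\pi z_0/2)\in[a,\pi a/2].$$

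Define an even function $\phi$ by

$$\phi(z)=\cos(\pi z/2)\ \ (0\le z\le z_0),\qquad \phi(z_j)=h/b_j\ \ (0\le j\le r+1),\qquad \phi(z)=0\ \ (z\ge z_{r+2}),$$

with linear interpolation between the knots. It is nonincreasing on $[0,\infty)$ and $(\pi/2)$-Lipschitz. Also $z_{r+2}\le1+7a\log^*M$ and $\int\phi^2\ge1-2ah^2$. We use the density $\phi^2/\int\phi^2$.

Since $\operatorname{Ent}$ is homogeneous, it suffices to estimate $\int\operatorname{Ent}\big(\phi(y-T)^2\big)\,dy$. By symmetry we treat $y\ge0$. Only the values of $\phi$ on the window $[y-a,y+a]$ matter, and we apply Lemma 3.2 in four regions.

*Region 1: $0\le y\le1-2a$.* On the window, $\phi$ is the cosine and $|(\ln\phi)'(z)|\le1/(1-|z|)$. The contribution is at most $\operatorname{Var}T$ times

$$\int_0^{1-2a}\Big(2+\frac{4a}{1-y-a}\Big)\Big(\frac{\pi^2}4\sin^2\frac{\pi y}2+Ca\Big)dy\le\frac{\pi^2}4+Ca\ln\frac1a .$$

*Region 2: $1-2a\le y\le1$.* On the window, $a/2\le\phi\le3\pi a/2$. The contribution is at most $Ca\operatorname{Var}T$.

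*Region 3: $y-a\in[z_j,z_{j+1}]$ with $0\le j<r$.* The window lies in $[z_j,z_{j+2}]$, where $h/b_{j+2}\le\phi\le h$ and $|\phi'|\le h/(2ab_j)\le1/b_j$. Since $\ln b_{j+2}=b_j$, these intervals contribute at most

$$\sum_j2a\,\frac{2+2b_j}{b_j^2}\operatorname{Var}T\le Ca\operatorname{Var}T .$$

*Region 4: $y-a\ge z_r$.* The integrand is at most $(h/M)^2$, and it vanishes outside an interval of length $4a$.

Adding the regions, doubling, and dividing by $\int\phi^2$ proves the lemma. ∎

## 4. Total Compression Cost

We now combine the estimates for single values.

**Theorem 4.1.** *For every $\delta\in(0,1)$ there is $c=c(\delta)>0$ with the following property. Let $K\subset\mathbb R^N$, $\sigma>0$, and $M\ge2$. Fix a pilot on $K$ with tolerance $a\le c\sigma$ and length $\ell_0$. In each statement below, $\ell$ is the length of the given compressor on $K$, and the bound on the new length holds at every $x\in K$.*

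*(i) Suppose also that $a\le c\sigma/\log^*M$. Given a $\sigma$-Gaussian compressor, there is an i.i.d. compressor with tolerance $(1+\delta)\pi\sigma$ and length at most $\Phi(\ell+\ell_0+N/M)$.*

*(ii) Given an i.i.d. compressor with tolerance $(1-\delta)\pi\sigma$, there is a $\sigma$-Gaussian compressor with length at most $\Phi(\ell+\ell_0)$.*

*(iii) Given a $\sigma$-Gaussian compressor, there is an independent compressor with tolerance $(1+\delta)\sigma$ and length at most $\Phi(\ell+\ell_0)$.*

*(iv) Given an independent compressor with tolerance $(1-\delta)\sigma$, there is a $\sigma$-Gaussian compressor with length at most $\Phi(\ell+\ell_0)$.*

*Proof.* Let $Y'$ be the output of the given compressor. In each case we specify the law of the new output $Y$ and verify (2.3), with $\eta=1/M$ in (i) and $\eta=0$ otherwise. Lemma 2.4 and (2.1) then give

$$I(X;Y)\le\mathbb E\big[\ell(X)+\ell_0(X)+N\eta\big]$$

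for all finitely supported $X$, and Lemma 2.3 supplies the compressor. We may rescale the data, and we take $T=X_i-g_i$.

(i) Scale so that $1/\sigma=(1+\delta/2)\pi$, and let $Y-x$ be i.i.d. with the density of Lemma 3.4. For small $c$,

$$\frac{\pi^2}2+Ca\ln\frac1a\le\frac1{2(\sigma^2+a^2)},\qquad 1+7a\log^*M\le\frac{1+\delta}{1+\delta/2}=(1+\delta)\pi\sigma .$$

The first inequality and Lemma 3.1(i) give (2.3). The second gives the tolerance.

(ii) Scale so that $(1-\delta)\pi\sigma=1$, and let $Y-x\sim\mathcal N(0,\sigma^2I)$. Choose $2\alpha=(1-\delta/2)\pi$. For small $c$ we have $4\alpha^2-C_{\psi_\alpha}a\ge\sigma^{-2}$. Now (2.3) follows from Lemma 3.1(i), Lemma 3.1(iii), and (3.1).

(iii) Scale so that $1/\sigma=1+\delta/2$, and fix $v\in(\sigma^2,1)$. Let $Y_i=g_i+V_i$, where the $V_i$ are drawn independently from the channel of Lemma 3.3 with inputs $x_i-g_i$. The errors are independent and centered, with variance $v$. For small $c$ they are bounded by $1+a\le(1+\delta)\sigma$, and

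$$\frac1{2v}+C_va\le\frac1{2(\sigma^2+a^2)}.$$

This gives (2.3).

(iv) Let $Y-x\sim\mathcal N(0,\sigma^2I)$. If $c\le\delta$, then $(1-\delta)\sigma+a\le\sigma$, and parts (i) and (ii) of Lemma 3.1 give (2.3). ∎

Because the bounds hold on each input, they apply to worst-case costs and to average costs under any source. With $M=N$, part (i) uses a pilot with tolerance $c\sigma/\log^*N$. The next theorem shows that this order cannot be improved.

**Theorem 4.2.** *Let $K=\{ae_1,\dots,ae_N\}$, where the $e_i$ are the coordinate vectors. Then $K$ has a pilot with tolerance $a$ and length zero, and a $\sigma$-Gaussian compressor with length at most $\Phi(a^2/2\sigma^2)$. However, every i.i.d. compressor on $K$ with tolerance $\varepsilon$ and maximal length $R$ satisfies*

$$\log^*(4R+4)\ge\log^*N-2\varepsilon/a-1 .$$

*In particular, if $\varepsilon/\sigma$ is any fixed constant and $a=4\varepsilon/\log^*N$, then the pilot and Gaussian lengths stay bounded as $N\to\infty$, while $R\to\infty$.*

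*Proof.* The pilot is $g=0$. The Gaussian bound is (2.2) with $Q=\mathcal N(0,\sigma^2I)$.

Let $q(z)$ be the probability that one error is at least $z$. Take $X=ae_\iota$ with $\iota$ uniform. The event $\{Y_\iota\ge z\}$ has probability $q(z-a)$ under the joint law of $(\iota,Y)$. Under the product of the marginals it has probability at most $q(z)+1/N$. Data processing and (2.1) give

$$R\ge q(z-a)\ln\frac1{q(z)+1/N}-\ln2 .$$

Thus, with $\Lambda=R+1$, we have $q(z)\ge e^{-\Lambda/q(z-a)}-1/N$ whenever $q(z-a)>0$.

Define $U_0=1$ and $U_{j+1}=2e^{\Lambda U_j}$, and put $r=\lfloor2\varepsilon/a\rfloor+1$. Suppose $U_r\le N$. Starting from $q(-\varepsilon)=1$, induction gives $q(-\varepsilon+ja)\ge1/U_j$ for all $j\le r$. This is impossible, because $-\varepsilon+ra>\varepsilon$. Hence $N<U_r$.

The numbers $u_j=4\Lambda U_j\ge4$ satisfy $u_{j+1}\le2u_je^{u_j/4}\le e^{u_j}$. Therefore $\log^*N\le r+\log^*(4\Lambda)$. ∎

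## 5. Results for Smooth Fields

Fix $d\ge1$ and $s>d/2$; constants may now depend on both. Let $n$ be a power of two, put $N=n^d$, and index $x$ by the periodic grid $\mathbb Z_n^d$. For $k\in\mathbb Z^d\cap(-n/2,n/2]^d$, define the real orthonormal Fourier coordinates and the weights

$$\theta_k=N^{-1/2}\sum_jx_j\Big(\cos\frac{2\pi k\cdot j}n+\sin\frac{2\pi k\cdot j}n\Big),\qquad w_k=1+|k|^{2s}.$$

The discrete unit Sobolev ball is $K_s=\{x:\sum_kw_k\theta_k^2\le N\}$. All limits in Sections 5–7 are taken in the oversampled regime

$$0<\varepsilon\le1,\qquad H=\varepsilon^{-d/s},\qquad\Omega=N/H\to\infty. \tag{5.1}$$

Let $v_d$ be the volume of the unit ball of $\mathbb R^d$, and put

$$\gamma=\frac d{2s+d},\qquad A=\frac sd\,v_d^{1-\gamma}(1-\gamma)^{-\gamma}.$$

Note that $(N/\varepsilon^2)^\gamma=H\Omega^\gamma$, which is much larger than $H$ and much smaller than $N$.

### 5.1. The pilot

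The following is the entropy bound of Birman and Solomjak [2]. We include a proof because we need a fast discrete version.

**Lemma 5.1.** *For $0<a\le1$, the class $K_s$ has a pilot with tolerance $a$, length $O(a^{-d/s})$, and running time $O(N\log N+a^{-d/s})$.*

*Proof.* Assign each frequency $k$ to the least level $j\ge0$ with $|k|_\infty\le2^j/4$, capping the level at $\log_2n$. This splits $x$ into components $x^{(j)}$. Sample $x^{(j)}$ on the subgrid with $n_j=2^{jd}$ points. By Parseval's identity, the squares of these samples sum to at most $C2^{j(d-2s)}$.

At the top level the subgrid is the whole grid. At lower levels, $x^{(j)}$ is recovered at $u\in[0,1)^d$ from its periodically extended samples $c_\nu$ as $\sum_\nu c_\nu\check\chi(2^ju-\nu)$. Here $\chi$ is smooth and even, equals $1$ on $[-\frac14,\frac14]^d$, and is supported in $(-\frac12,\frac12)^d$. Since $\check\chi$ decays rapidly, this operation is uniformly bounded in the maximum norm.

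Choose an integer $J\ge0$ with $2^{-Js}\asymp a$. Round the samples at level $j$ toward zero to multiples of $ca/(1+|j-J|)^2$. For small $c$ the total error is at most $a$. The resulting integer vector has squared norm, and hence $\ell_1$ norm, at most

$$S_j=Cn_j2^{-2s(j-J)}(1+|j-J|)^4 .$$

Levels with $S_j<1$ vanish and are skipped. At the other levels, use Elias codes for the number $z$ of nonzero entries, the gaps between them, and their signed values. Since $z\le\min(n_j,S_j)$, concavity bounds the length by

$$C+Cz\Big(1+\ln\frac{n_j}z+\ln\frac{S_j}z\Big)\le C\min(n_j,S_j)\Big(1+\Big|\ln\frac{n_j}{S_j}\Big|\Big).$$

As $2s>d$, the sum over $j$ is $O(2^{Jd})$. Sampling and reconstruction require a bounded number of FFTs on each subgrid. ∎

### 5.2. Gaussian and white errors

Given $\sigma$, define the usual water-filling quantities $\lambda$, $p_k$, and $G$ by

$$\sum_k(\lambda-w_k)_+=\frac N{\sigma^2},\qquad p_k=\Big(\frac\lambda{w_k}-1\Big)_+,\qquad G(\sigma)=\frac12\sum_k\ln(1+p_k).$$

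Let $m$ be the number of positive $p_k$. Since $1/(1+p_k)=\min(1,w_k/\lambda)$, every $x\in K_s$ satisfies

$$\sum_k\frac{\theta_k^2}{1+p_k}\le\frac N\lambda=\sigma^2\sum_k\frac{p_k}{1+p_k}. \tag{5.2}$$

**Lemma 5.2.** *Assume (5.1), with $\sigma/\varepsilon$ fixed. Then $G=G(\sigma)\sim A(N/\sigma^2)^\gamma$ and $m=O(G)$. Moreover:*

*(i) $K_s$ has a $\sigma$-Gaussian compressor with length at most $\Phi(G)$.*

*(ii) If the error of a compressor on $K_s$ has mean zero and covariance at most $\sigma^2I$ on every input, then $\sup_x\ell(x)\ge(1-o(1))G$.*

*Proof.* Write $\lambda=1+\rho^{2s}$. As $\rho\to\infty$ with $\rho<n/2$, comparison with integrals gives

$$\sum_k(\lambda-w_k)_+\sim(1-\gamma)v_d\rho^{2s+d},\qquad G\sim\frac sdv_d\rho^d,\qquad m\sim v_d\rho^d .$$

By monotonicity, the solution has $\rho^d\asymp H\Omega^\gamma$, which tends to infinity and is $o(N)$. The asymptotic formulas follow.

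(i) Let $Q$ be centered Gaussian, with independent Fourier coordinates of variances $\sigma^2(1+p_k)$. By (5.2),

$$D\big(\mathcal N(x,\sigma^2I)\,\|\,Q\big)=G+\frac12\sum_k\frac{\theta_k^2/\sigma^2-p_k}{1+p_k}\le G .$$

Apply (2.2).

(ii) Fix $\delta\in(0,1)$. Draw independent centered Gaussian coordinates with variances $\beta_k=(1-\delta)\sigma^2p_k$. By Markov's inequality, the resulting field lies in $K_s$ with probability at least $\delta$. Let $X$ be this field conditioned on $K_s$.

Given the other coordinates, the conditioning imposes an upper bound on $\theta_k^2$. Hence $\mathbb E\theta_k(X)^2\le\beta_k$. By Cauchy–Schwarz, the conditioning changes the mean of $\sum_k\theta_k^2/\beta_k$ by at most $\sqrt{2m/\delta}$. Here and below, sums run over the $m$ nonzero coordinates. The differential entropy of these coordinates is therefore at least

$$\tfrac12\sum_k\ln(2\pi e\beta_k)-\sqrt{m/(2\delta)}-\ln(1/\delta).$$

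By unbiasedness, $\frac{\beta_k}{\beta_k+\sigma^2}\theta_k(Y)$ estimates $\theta_k(X)$ with mean squared error at most $\frac{\beta_k\sigma^2}{\beta_k+\sigma^2}$. Bounding the conditional entropy by that of a Gaussian gives

$$I(X;Y)\ge\tfrac12\sum_k\ln\big(1+(1-\delta)p_k\big)-O_\delta(\sqrt m)\ge(1-\delta-o(1))G .$$

Use (2.1) and let $\delta\to0$. ∎

### 5.3. Optimal lengths

Let $R_{\rm white}$, $R_{\rm ind}$, and $R_{\rm iid}$ be the infima of $\sup_{x\in K_s}\ell(x)$ over compressors of the respective types with tolerance $\varepsilon$.

**Theorem 5.3.** *For $s>d/2$, in the regime (5.1),*

$$R_{\rm white}\sim R_{\rm ind}\sim A\Big(\frac N{\varepsilon^2}\Big)^{\gamma},\qquad R_{\rm iid}\sim A\Big(\frac{\pi^2N}{\varepsilon^2}\Big)^{\gamma}.$$

*Proof.* A white compressor with tolerance $\varepsilon$ has error covariance at most $\varepsilon^2I$. Lemma 5.2(ii) therefore gives $R_{\rm ind}\ge R_{\rm white}\ge(1-o(1))G(\varepsilon)$.

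Fix $\delta$. By Lemma 5.1, the pilots needed in parts (ii) and (iii) of Theorem 4.1 have length $O_\delta(H)=o(H\Omega^\gamma)$. These two parts and Lemma 5.2 give

$$R_{\rm iid}\ge(1-o(1))\,G\Big(\frac\varepsilon{(1-\delta)\pi}\Big),\qquad R_{\rm ind}\le(1+o(1))\,G\Big(\frac\varepsilon{1+\delta}\Big).$$

In Theorem 4.1(i), take $M=\Omega$. Then $\ell_0+N/M=O_\delta\big(H(\log^*\Omega)^{d/s}\big)=o(H\Omega^\gamma)$, so

$$R_{\rm iid}\le(1+o(1))\,G\Big(\frac\varepsilon{(1+\delta)\pi}\Big).$$

Let $\delta\to0$. ∎

This also shows that the constants $\pi$ and $1$ in Theorem 4.1 cannot be improved in either direction.

The growth with $\Omega$ comes from decorrelation rather than from unbiasedness, at least when $s>d$. To see this, apply the randomized telescoping of Rhee and Glynn [21] to pilots $g^{(j)}$ with tolerances $c\varepsilon2^{-j}$. Fix $d/s<\beta<1$, let the $\zeta_j$ be shared Bernoulli variables with means $2^{-\beta j}$, and output

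$$g^{(0)}+\sum_{j\ge1}\zeta_j2^{\beta j}\big(g^{(j)}-g^{(j-1)}\big).$$

This compressor is unbiased, has tolerance $\varepsilon$ for small $c$, and has length $O\big(H\sum_j2^{(d/s-\beta)j}\big)=O(H)$.

## 6. A Fast Compressor with I.I.D. Errors

The compressors of Theorem 4.1 come from a compactness argument. We now give an explicit compressor for $K_s$. Throughout this section, data are measured in units of $\varepsilon$, and

$$f(z)=\cos^2(\pi z/2)\,\mathbf 1\{|z|\le1\}.$$

Arithmetic on reals, elementary functions, and uniform random draws each count as one operation.

### 6.1. Coding a group of values

Splitting a channel into groups of small divergence is familiar from Havasi, Peharz, and Hernández-Lobato [10]. Here the divergence between two translates of $f$ is infinite, and we need an exact sample at bounded expected cost. We obtain one by resampling along a tree.

**Lemma 6.1.** *There is an absolute constant $C$ with the following property. Let $B\ge1$, and let $a$ be sufficiently small in terms of $B$. Let $x,u\in\mathbb R^q$ satisfy $q\le B/a^2$ and $\|x-u\|_\infty\le2a$, where both parties know $u$. Then the encoder can convey a vector $Y$ with density $\prod_if(y_i-x_i)$ in expected length at most*

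$$\frac{\pi^2}2\|x-u\|_2^2+CB^{3/4}$$

*and expected time $O_B(q\log2q)$.*

*Proof.* **Likelihood ratios.** Put $r_i=x_i-u_i$ and $Z_i=Y_i-x_i$. Call site $i$ *interior* if $|Z_i|\le1-a^{3/4}$. Under the target law this fails with probability $O(a^{9/4})$. For an interior site, define

$$\xi_i=\ln f(Z_i)-\ln f(Z_i+r_i).$$

Since $|(\ln f)'(z)|\le2/(1-|z|)$, we have $|\xi_i|\le Ca/(1-|Z_i|)\le Ca^{1/4}$. Since $(\ln f)''=-\pi^2/(2f)$, Taylor's formula gives

$$\xi_i=\pi r_i\tan\frac{\pi Z_i}2+\frac{\pi^2r_i^2}{4f(Z_i)}\big(1+O(a^{1/4})\big).$$

The first term is odd in $Z_i$. Conditionally on the site being interior, it follows that

$$\mathbb E\xi_i=\frac{\pi^2}2r_i^2\big(1+O(a^{1/4})\big),\qquad\mathbb E\xi_i^2\le Ca^2,\qquad\mathbb E\xi_i^4\le Ca^{5/2}.$$

**Good configurations.** Place the sites at the leaves of a balanced binary tree. For a node $v$ containing $q_v$ sites, put $D_v=\frac{\pi^2}2\sum_{i\in v}r_i^2\le2\pi^2B$. Let $\Lambda=C_0B^{3/4}$. A configuration on $v$ is *good* if all its sites are interior and $\sum_{i\in v}\xi_i\le D_v+\Lambda$.

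For small $a$, the conditional mean of this sum is within $\Lambda/2$ of $D_v$. Markov's inequality for the fourth central moment gives

$$\mathbb P(v\text{ is not good})\le Cq_va^{9/4}+C\,\frac{q_v^2a^4+q_va^{5/2}}{\Lambda^4}.$$

We have $\sum_vq_v=O(q\log2q)$ and $\sum_vq_v^2=O(q^2)$. Choosing $C_0$ to be a large absolute constant, and then $a$ small, yields

$$\sum_v\mathbb P(v\text{ is not good})\le\frac1{2B}. \tag{6.1}$$

**Sampling.** The encoder runs the following rejection samplers on independent shared streams of proposals.

- At each site, propose $y$ uniformly from $[u_i-2,u_i+2]$ and accept with probability $f(y-x_i)$. The acceptance rate is $1/4$. These samples form the initial configuration.
- At each node $v$, propose from $\prod_{i\in v}f(y_i-u_i)$. Reject configurations that are not good, and accept good ones with probability $\exp(\sum_{i\in v}\xi_i-D_v-\Lambda)$. The result has the target law conditioned on being good. By (6.1), the acceptance rate is at least $\frac12e^{-D_v-\Lambda}$.

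Now visit the nodes from the leaves to the root. If the current configuration on $v$ is good, replace it by the sample prepared for $v$. Otherwise leave it unchanged. Each step preserves the target product law. Hence the final $Y$ has that law exactly, and (6.1) bounds the expected number of nodes left unchanged.

**The message.** Start at the root and send a flag saying whether the node was replaced. If it was, send the index of its accepted proposal in the Elias code. If it was not, describe its children in the same way, or, at a leaf, send the index of the initial sample. This determines $Y$.

The flag and index at the root cost at most $D_{\rm root}+\Lambda+O(\ln2B)$ in expectation. In rejection sampling, the accepted value is independent of its index. The flags depend only on accepted values, so they are independent of all the indices. Each unchanged node therefore adds expected length $O(B)$, and by (6.1) these additions total $O(1)$.

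The expected running time is $O\big(\sum_vq_ve^{D_v+\Lambda}\big)=O_B(q\log2q)$. ∎

### 6.2. Coding the field

We send the field in several passes, predicting each pass from the earlier ones. The cost becomes an integral of prediction errors. The same principle underlies the I–MMSE formula of Guo, Shamai, and Verdú [14] and the diffusion-based compression of Theis et al. [23].

**Theorem 6.2.** *Fix $s>d/2$ and $\delta>0$. For $\varepsilon\le1$ and sufficiently large $\Omega$, there is an explicit compressor on $K_s$ whose errors are exactly i.i.d. with density $\varepsilon^{-1}\cos^2(\pi z/2\varepsilon)$ on $[-\varepsilon,\varepsilon]$. Its length is at most $(1+\delta)R_{\rm iid}$ on every input. Encoding and decoding take $O_\delta(N\log N)$ expected operations.*

*Proof.* **Parameters.** Fix a small $\eta>0$, and let $\sigma=(1+\eta)/\pi$ in units of $\varepsilon$. Take $p_k$, $G$, and $m$ at this noise level. By Theorem 5.3, it suffices to achieve length $(1+O(\eta))G$.

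First send the pilot of Lemma 5.1 with tolerance $a=C_1\sqrt{G/N}$, again in units of $\varepsilon$. Then $a\to0$. Since $N/G\asymp\Omega^{1-\gamma}$, the pilot has length

$$O(Ha^{-d/s})=O(C_1^{-d/s}G),$$

which is at most $\eta G$ for a large constant $C_1$.

Choose $\alpha<\pi/2$ with $1/(4\alpha^2)<\sigma^2$. For $Z\sim f$, put $\psi=\psi_\alpha/\mathbb E\psi_\alpha'(Z)$. By (3.1),

$$2\,\mathbb E\psi_\alpha'(Z)=4\alpha^2+\mathbb E\psi_\alpha(Z)^2\ge4\alpha\big(\mathbb E\psi_\alpha(Z)^2\big)^{1/2}.$$

Together with symmetry, this gives

$$\mathbb E\psi(Z)=0,\qquad\mathbb E\psi'(Z)=1,\qquad\mathbb E\psi(Z)^2<\sigma^2. \tag{6.2}$$

**The passes.** The seed assigns independent uniform labels $\tau_i\in\{0,\dots,\Pi-1\}$ to the sites. The number of passes $\Pi$ and the group parameter $B$ are constants chosen below. In pass $0$, the predictor is $u^{(0)}=g$. In pass $j\ge1$, put $t=j/\Pi$ and form

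$$V_i=g_i+t^{-1}\mathbf 1\{\tau_i<j\}\,\psi(Y_i-g_i).$$

Let $W_t$ be the convolution with Fourier multipliers $tp_k/(1+tp_k)$. The predictor $u^{(j)}$ is $W_tV$, with coordinate $i$ clipped to $[g_i-a,g_i+a]$. Divide the sites with label $j$ into groups of size $\lfloor B/a^2\rfloor$, the last possibly smaller, and code each group by Lemma 6.1.

Given the labels and all earlier groups, the errors in each group are i.i.d. with density $f$. Thus all $N$ errors are i.i.d., and they are independent of the labels. There are $O(\Pi)$ FFTs, so the running time is as claimed.

**The prediction error.** In pass $j\ge1$ the $V_i$ are independent. By (6.2), for small $a$,

$$\mathbb EV_i=x_i+O(a^2),\qquad\operatorname{Var}V_i\le\sigma^2/t .$$

Conditioning on $\tau_i=j$ sets $V_i=g_i$ and does not affect the other coordinates. It does not increase the variance of $(W_tV)_i$. It changes the mean of $(W_tV)_i$ by $O(am/N)$, because the diagonal entries of $W_t$ lie in $[0,m/N]$.

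Since $\|W_t\|\le1$, the vector of these conditional means differs from $W_tx$ in Euclidean norm by $O\big(\sqrt N(a^2+am/N)\big)=o(\sqrt G)$. Clipping can only reduce the error. Therefore

$$E_j:=\sum_i\mathbb E\big[(x_i-u_i^{(j)})^2\mid\tau_i=j\big]\le(1+\eta)\,\mathcal R(j/\Pi)+o(G),$$

where

$$\mathcal R(t)=\sum_k\frac{\theta_k^2+\sigma^2tp_k^2}{(1+tp_k)^2}.$$

By (5.2),

$$\int_0^1\mathcal R(t)\,dt=\sum_k\Big(\frac{\theta_k^2-\sigma^2p_k}{1+p_k}+\sigma^2\ln(1+p_k)\Big)\le2\sigma^2G .$$

For $j\ge1/\eta$ and $t\in[j/\Pi,(j+1)/\Pi]$, we have $\mathcal R(j/\Pi)\le(1+\eta)^2\mathcal R(t)$. For the remaining passes we use $E_j\le4Na^2=4C_1^2G$. If $\Pi$ is large in terms of $\eta$ and $C_1$, it follows that

$$\frac{\pi^2}{2\Pi}\sum_jE_j\le(1+O(\eta))\,G .$$

The left side is the expected sum, over all groups, of the first term in Lemma 6.1.

**The overhead.** There are at most $2C_1^2G/B+\Pi$ groups. Their second terms total at most $CB^{3/4}(2C_1^2G/B+\Pi)$. This is below $\eta G$ when $B$ is a large constant and $\Omega$ is large. Adding the pilot completes the proof. ∎

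## 7. Optimal Error Distributions

Measured compression errors are commonly compared with uniform and Gaussian distributions [18]. We end by showing that, for i.i.d. errors on oversampled Sobolev fields, the squared cosine is the only asymptotically optimal shape, and the uniform law loses a power of the oversampling ratio.

**Theorem 7.1.** *Let $s>d/2$, and assume (5.1).*

*(i) Consider i.i.d. compressors on $K_s$ with tolerance $\varepsilon$ and $\sup_x\ell(x)\le(1+o(1))R_{\rm iid}$. The law of one error, divided by $\varepsilon$, converges weakly to the density $\cos^2(\pi z/2)$ on $[-1,1]$.*

*(ii) The optimal worst-case length on $K_s$ with i.i.d. errors uniform on $[-\varepsilon,\varepsilon]$ is of order $H\Omega^{d/(s+d)}$.*

*Proof.* (i) Let $Z\in[-1,1]$ have any subsequential limit law. Suppose that $J_\psi(Z)>\pi^2$ for some $\psi\in C^2(\mathbb R)$. Fix the ratio $\sigma/\varepsilon$ so that $\pi^2<\varepsilon^2/\sigma^2<J_\psi(Z)$. The functional $J_\psi$ is weakly continuous, so along the subsequence the proof of Theorem 4.1(ii) applies with this $\psi$ and $\sigma$. Lemma 5.2(ii) then forces a length of at least $(1-o(1))G(\sigma)$. This exceeds $R_{\rm iid}$ by a fixed factor, a contradiction.

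Hence $J_\psi(Z)\le\pi^2$ for all $\psi$. Optimizing over scalar multiples and approximating, we obtain $(\mathbb E\psi'(Z))^2\le\pi^2\,\mathbb E\psi(Z)^2$ for all compactly supported $C^1$ functions $\psi$. By Huber's characterization of Fisher information [12, Theorem 4.2], this inequality implies that $Z$ has an absolutely continuous density $p$ on $\mathbb R$ with $\int(p')^2/p\le\pi^2$.

Thus $u=\sqrt p$ vanishes at $\pm1$ and satisfies $\int(u')^2\le\frac{\pi^2}4\int u^2$. This is the equality case of Wirtinger's inequality, so $u(z)=\cos(\pi z/2)$.

(ii) For the upper bound, take a pilot with tolerance $a$. Given $g$, compare the output with the uniform law on $g+[-\varepsilon-a,\varepsilon+a]^N$. For every finitely supported input this gives

$$I(X;Y)\le Ca^{-d/s}+N\ln(1+a/\varepsilon).$$

Choose $a=\varepsilon\Omega^{-s/(s+d)}$ and apply Lemma 2.3.

For the lower bound, choose a power of two $b$ with $b^d\asymp H\Omega^{d/(s+d)}$, so that $b=o(n)$. Divide the torus into $b^d$ cubes. In each cube place a rescaled copy of a fixed smooth bump, equal to $1$ on the concentric cube of half the side length. Multiply the bumps by independent uniform signs and by the amplitude $a=cb^{-s}$.

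For an integer $r\ge s$, bounding the $r$th finite differences gives $\sum_k|k|^{2r}\theta_k^2\le CNa^2b^{2r}$. Also $\sum_k\theta_k^2\le CNa^2$ and $|k|^{2s}\le b^{2s}+b^{2s-2r}|k|^{2r}$. Hence the sampled field lies in $K_s$ when $c$ is small.

We have $a/\varepsilon\asymp b^d/N\to0$. At a site with value $\pm a$, the event $|Y_i|>\varepsilon-a$ has probability $a/\varepsilon$ and reveals the sign. Each cube contains at least $cN/b^d$ such sites, so its sign is revealed with probability bounded away from zero. The signs are independent, and therefore $I(X;Y)\ge cb^d$. Apply (2.1). ∎

## 8. Conclusion

We have compared bounded errors with Gaussian errors on arbitrary classes of data. Up to the length of a pilot and lower-order terms, a tolerance $\varepsilon$ corresponds to Gaussian noise of level $\varepsilon$ for independent errors and $\varepsilon/\pi$ for i.i.d. errors. On oversampled Sobolev fields this gives exact asymptotic costs and identifies the optimal error law. On these fields, decorrelation multiplies the classical length $H$ by a power of the oversampling ratio. Independence then costs asymptotically nothing more, and a common, data-independent distribution costs the further factor $\pi^{2d/(2s+d)}$.

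The results assume a shared seed and concern expected length, so they do not provide a fixed-rate mode. The fast compressor is analyzed in real arithmetic, and its constants grow rapidly as $\delta\to0$. We have not tested it numerically. Recent practical channel simulators [3, 22] may help to reduce these constants. Sharp costs under a hard bit budget, or with the random access that ZFP provides, remain to be determined.

## References

1. P. J. Bickel, Minimax estimation of the mean of a normal distribution when the parameter space is restricted, *Ann. Statist.* 9 (1981).
2. M. S. Birman and M. Z. Solomjak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, *Mat. Sb.* 73 (1967).
3. S. M. Sriramu, R. Barsz, E. Polito, and A. B. Wagner, Fast channel simulation via error-correcting codes, *NeurIPS* (2024).
4. Y. Dagan and G. Kur, A bounded-noise mechanism for differential privacy, *COLT* (2022); arXiv:2012.03817.
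5. S. Di and F. Cappello, Fast error-bounded lossy HPC data compression with SZ, *IPDPS* (2016).
6. F. Farokhi and H. Sandberg, Ensuring privacy with constrained additive noise by minimizing Fisher information, *Automatica* 99 (2019).
7. G. Flamich and D. Gündüz, Data compression with stochastic codes, arXiv:2602.07635 (2026).
8. A. Fox and P. Lindstrom, Enhancing ZFP: A statistical approach to understanding and reducing error bias in a lossy floating-point compression algorithm, arXiv:2407.01826 (2024).
9. D. Haussler, A general minimax result for relative entropy, *IEEE Trans. Inform. Theory* 43 (1997).
10. M. Havasi, R. Peharz, and J. M. Hernández-Lobato, Minimal random code learning: Getting bits back from compressed model parameters, *ICLR* (2019).
11. M. Hegazy and C. T. Li, Randomized quantization with exact error distribution, *IEEE Information Theory Workshop* (2022).
12. P. J. Huber, *Robust Statistics*, Wiley, 1981, Chapter 4.
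13. J. Körner and K. Marton, Comparison of two noisy channels, in *Topics in Information Theory*, North-Holland, 1977.
14. D. Guo, S. Shamai, and S. Verdú, Mutual information and minimum mean-square error in Gaussian channels, *IEEE Trans. Inform. Theory* 51 (2005).
15. F. Krzakala, J. Xu, and L. Zdeborová, Mutual information in rank-one matrix estimation, *IEEE Information Theory Workshop* (2016).
16. C. T. Li and A. El Gamal, Strong functional representation lemma and applications to coding theorems, *IEEE Trans. Inform. Theory* 64 (2018); arXiv:1701.02827.
17. P. Lindstrom, Fixed-rate compressed floating-point arrays, *IEEE Trans. Vis. Comput. Graph.* 20 (2014).
18. P. Lindstrom, Error distributions of lossy floating-point compressors, *JSM Proceedings* (2017).
19. A. Meister and M. Reiß, Asymptotic equivalence for nonparametric regression with non-regular errors, *Probab. Theory Related Fields* 155 (2013).
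20. V. V. Prelov and E. C. van der Meulen, An asymptotic expression for the information and capacity of a multidimensional channel with weak input signals, *IEEE Trans. Inform. Theory* 39 (1993).
21. C.-H. Rhee and P. W. Glynn, Unbiased estimation with square root convergence for SDE models, *Oper. Res.* 63 (2015).
22. J. Rowan, B. Phan, and A. J. Khisti, Scalable discrete-to-continuous channel simulation for compression and privacy, arXiv:2609.12067 (2026).
23. L. Theis, T. Salimans, M. D. Hoffman, and F. Mentzer, Lossy compression with Gaussian diffusion, arXiv:2206.08889 (2022).
24. Y. Yang and A. Barron, Information-theoretic determination of minimax rates of convergence, *Ann. Statist.* 27 (1999).
25. R. Zamir and M. Feder, Rate-distortion performance in coding bandlimited sources by sampling and dithered quantization, *IEEE Trans. Inform. Theory* 41 (1995).
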